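# Sharp Duality Gap Guarantees for Frank-Wolfe Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact leading constant in the duality gap guarantee for each of the four Frank-Wolfe variants analyzed by Jaggi (2013), at every accuracy of the linear subproblems. For the step-size $2/(k+2)$, we show that Jaggi's primal-dual theorem holds with $\beta=1.854\ldots$ in place of $27/8$, and with no smaller number. This also improves on the later bound of Freund and Grigas, and on the value $\beta\approx2$ known for horizon-dependent step-sizes.

We then give a new adaptive step-size rule with $\beta\approx1.81$, and prove that it is asymptotically optimal among all deterministic step-size rules. Finally, we show that away-steps, corrective steps and gradient averaging cannot bring $\beta$ below $3/2$.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathcal D}f(x),$$

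where $\mathcal D$ is a compact convex subset of a Hilbert space, and $f$ is convex and continuously differentiable. Starting from $x^{(0)}\in\mathcal D$, the method of Frank & Wolfe (1956) finds an atom $s^{(k)}$ minimizing $\langle s,\nabla f(x^{(k)})\rangle$ over $\mathcal D$, and sets

$$x^{(k+1)}:=(1-\gamma_k)x^{(k)}+\gamma_ks^{(k)},\qquad\gamma_k\in[0,1].\tag{1}$$

The duality gap $g(x):=\max_{s\in\mathcal D}\langle x-s,\nabla f(x)\rangle$ bounds the primal error and is the usual stopping criterion. We write $g_k:=g(x^{(k)})$. For four variants of the method, Jaggi (2013, Theorem 2) proved that

$$\min_{1\le k\le K}g_k\le\frac{2\beta C_f(1+\delta)}{K+2},\qquad\beta=\frac{27}{8}.\tag{2}$$

Here $C_f$ is the curvature constant and $\delta$ is the accuracy of the linear subproblems. The order $1/K$ cannot be improved. We determine the remaining unknown, the best $\kappa$ in a guarantee of the form $(\kappa+o(1))C_f/K$.

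**Contributions.** The table summarizes our results. Each entry of the last column comes with an upper bound and a matching lower bound.

| Method | Earlier upper bound on $\kappa$ | Exact value of $\kappa$ |
|---|---|---|
| Step-size $2/(k+2)$ | $6.75(1+\delta)$, and $4.5$ for $\delta=0$ | $\kappa_{\rm FW}(1+\delta)$, where $\kappa_{\rm FW}=3.709\ldots$ |
| Line-search, or fully corrective | $4(1+\delta)$ | $\kappa_{\rm LS}(\delta)$, which is $4$ at $\delta=0$ and $\delta+O(\delta^{2/3})$ as $\delta\to\infty$ |
| Best step-size rule, $\delta=0$ | $4$ | $\kappa_{\rm opt}\approx3.62$ |

With exact subproblems, line-search and full correction are therefore strictly worse than $2/(k+2)$ in the worst case. With very inexact subproblems the order is reversed. For a much wider class of methods, we also raise the lower bound on $\kappa$ from $1/2$ (Jaggi, 2013, Lemma 4) to $3$.

**History and Related Work.** Duality gap bounds of order $1/K$ were proved by Clarkson (2010) on the simplex, and by Jaggi (2013) in general. For the step-size $2/(k+2)$, Freund & Grigas (2016, Bound 3.1) obtained $4.5C_f/K$. Optimizing the free parameter in their argument gives about $4.31$. The constant $4$ comes from Clarkson's two-regime argument, see (Jaggi, 2013, Theorem 6). These are the closest results known to us.

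Certificates that combine information from several iterates converge as $2C_f/K$ (Freund & Grigas, 2016; see also Peña, 2021; Martínez-Rubio & Pokutta, 2026). They do not bound $g$ at any point. Computer-aided analysis and design have been applied to the constant in the primal error (Taylor et al., 2017; Luner & Grimmer, 2024; arXiv:2612.33445). Lan (2013) gives oracle lower bounds of order $1/K$. Recent work studies the rates available under additional geometric assumptions (Grimmer & Liu, 2026; Halbey et al., 2026; Pokutta, 2026).

Our upper bounds keep Clarkson's division into two regimes. They compare an iterate with a later iterate instead of an optimum, an idea familiar from last-iterate analyses of subgradient methods (Shamir & Zhang, 2013). Our hard problems combine two known tools: smoothed maxima (Nesterov, 2005; Guzmán & Nemirovski, 2015) and Huber functions (Drori & Teboulle, 2014).

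## 2. The Duality Gap and Future Progress

The curvature constant is

$$C_f:=\sup_{x,s\in\mathcal D,\ \gamma\in(0,1]}\frac2{\gamma^2}\Big(f(x+\gamma(s-x))-f(x)-\gamma\langle s-x,\nabla f(x)\rangle\Big).$$

We assume $0<C_f<\infty$. For a fixed $\delta\ge0$, we call $s^{(k)}\in\mathcal D$ *admissible* if it solves the linear subproblem up to an additive error $\delta C_f/(k+2)$. As in (Jaggi, 2013, Lemma 5), the definitions then give, for all $\gamma\in[0,1]$,

$$f\big(x^{(k)}+\gamma(s^{(k)}-x^{(k)})\big)\le f(x^{(k)})-\gamma\Big(g_k-\frac{\delta C_f}{k+2}\Big)+\frac{\gamma^2}2C_f.\tag{3}$$

Earlier proofs combine (3) with the fact that all future progress is at most $g_k$. However, the step-sizes limit how far the iterates can still move, which gives a stronger inequality. Let

$$\pi(j,l):=\prod_{k=j}^{l-1}(1-\gamma_k).$$

**Lemma 1.** *Iterates of the form (1) satisfy $f(x^{(j)})-f(x^{(l)})\le(1-\pi(j,l))\,g_j$ for all $j\le l$.*

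*Proof.* We have $x^{(l)}=\pi x^{(j)}+(1-\pi)z$ with $\pi=\pi(j,l)$ and some $z\in\mathcal D$. By convexity, the left side is at most $(1-\pi)\langle x^{(j)}-z,\nabla f(x^{(j)})\rangle$. □

## 3. Frank-Wolfe Algorithms

We number the variants as in (Jaggi, 2013).

- **Algorithm 1** uses exact subproblems and $\gamma_k=2/(k+2)$.
- **Algorithm 2** uses admissible atoms and $\gamma_k=2/(k+2)$.
- **Algorithm 3** uses admissible atoms, and $x^{(k+1)}$ minimizes $f$ on the segment $[x^{(k)},s^{(k)}]$.
- **Algorithm 4** uses admissible atoms, and $x^{(k+1)}$ minimizes $f$ on $\operatorname{conv}(x^{(0)},s^{(0)},\dots,s^{(k)})$.

**The Standard Step-Size.** Let $r_*=0.6378\ldots$ be the root in $(0.63,0.64)$ of

$$\frac{\operatorname{artanh}r}{r^2}=\frac{1/r-1}{r^2-1-2\ln r},\tag{4}$$

and put $\kappa_{\rm FW}:=2\operatorname{artanh}(r_*)/r_*^2=3.709\ldots$. Our main result is the following.

**Theorem 2 (Primal-Dual Convergence).** *For every $K\ge1$ and $\delta\ge0$, Algorithms 1 and 2 satisfy*

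$$\min_{1\le k\le K}g_k\le\frac{\kappa_{\rm FW}\,C_f(1+\delta)}{K+2}.$$

The proof is in Appendix A. In the first $r_*K$ steps, Lemma 1 forces the objective to approach its final value quickly. Too little progress then remains for the gap to stay large in all the other steps.

**Line-Search and Full Correction.** Let $a:=1+\delta+\sqrt{1+2\delta}$, and define $\kappa_{\rm LS}(\delta)>a$ by

$$\int_a^{\kappa_{\rm LS}(\delta)}(1-\delta/t)^2\,dt=2.\tag{5}$$

For example, $\kappa_{\rm LS}(0)=4$ and $\kappa_{\rm LS}(1)\approx6.8$.

**Theorem 3.** *If $K+1\ge\kappa_{\rm LS}(\delta)$, then Algorithms 3 and 4 satisfy*

$$\min_{1\le k\le K}g_k\le\frac{\kappa_{\rm LS}(\delta)\,C_f}{K+1}.$$

The proof, in Appendix B, refines the two-regime argument. For $\delta=0$ the constant $4$ is known, and only its optimality below is new.

**An Optimal Step-Size Rule.** Let $Y(\rho)$, $\rho>0$, be the solution of

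$$(1+Y)Y'=1-Y\coth(\rho/2),\qquad0<Y<\tanh(\rho/2),\tag{6}$$

and set

$$\mu:=\exp\Big(-\int_0^\rho\frac{dt}{1+Y(t)}\Big),\qquad\Theta:=e^\rho\mu,\qquad R:=\frac{1-Y}{\mu}.$$

Appendix C shows that $R$ increases from $1$ to a finite limit, which we call $\kappa_{\rm opt}$. Meanwhile $\Theta$ increases from $1$ to $\infty$, and $\mu$ decreases from $1$ to $0$. We regard $\Theta$ and $\mu$ as functions of $R$, and extend both by $1$ on $[0,1]$. Numerical integration gives $\kappa_{\rm opt}\approx3.62$. No proof uses this numerical value.

**Algorithm 5 (Anchored Step-Sizes).** The inputs are $K$, a bound $C\ge C_f$, and $\xi\in(0,1)$. Subproblems are solved exactly.

1. Run Algorithm 1 until the first $k_0\ge1$ with $g_{k_0}\le4C/(\xi K)$.
2. Let $L:=K-\lceil\xi K\rceil$, choose $\bar R$ with $\Theta(\bar R)=4/\xi$, and let $\tau:=\bar R/L$.
3. For $k=k_0,\dots,k_0+L-1$, with $R_k:=\bar R-\tau(k-k_0)$:
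   - if $g_k\le(1+\xi)C\tau\,\Theta(R_k)$, set the *anchor* $j:=k$;
   - perform (1) with $\gamma_k:=\tau\big(\Theta(R_k)-\mu(R_j)\big)$.

**Theorem 4.** *For every $\xi\in(0,1)$ there is a number $K_0$, depending only on $\xi$, such that for $K\ge K_0$ Algorithm 5 is well defined and has an iterate $1\le k\le K$ with*

$$g_k\le\frac{(1+\xi)^2\,\kappa_{\rm opt}\,C}{K-\lceil\xi K\rceil}.$$

Letting $\xi$ tend to zero slowly gives the guarantee $(\kappa_{\rm opt}+o(1))C/K$. The proof is in Appendix C.

## 4. Optimality of the Constants

A *step-size rule* is any deterministic way of choosing $\gamma_k\in[0,1]$ in (1) from the following information:

- the horizon $K$, the domain $\mathcal D$, and a given bound $C\ge C_f$;
- the iterates and atoms obtained so far;
- the values and gradients of $f$ on the segments $[x^{(i)},s^{(i)}]$, $i\le k$.

This covers predefined schedules, short steps, backtracking, exact line-search and Algorithm 5.

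**Theorem 5 (Sharpness).** *Fix $\delta\ge0$ and $\varepsilon>0$. For all sufficiently large $K$, in each case below there are a convex problem on a simplex and a run of the method such that, for all $1\le k\le K$:*

*(a) $g_k\ge(\kappa_{\rm FW}(1+\delta)-\varepsilon)\,C_f/K$ for Algorithm 2, and hence for Algorithm 1 when $\delta=0$;*

*(b) $g_k\ge(\kappa_{\rm LS}(\delta)-\varepsilon)\,C_f/K$ for Algorithms 3 and 4;*

*(c) $g_k\ge(\kappa_{\rm opt}-\varepsilon)\,C/K$ for any given step-size rule with exact subproblems.*

The smallest valid $\beta$ in (2) for Algorithms 1 and 2 is thus exactly $\kappa_{\rm FW}/2=1.854\ldots$. As in earlier lower bounds, the dimension grows with $K$. Ties are broken unfavorably, although for Algorithm 1 this can be avoided.

**Beyond Step-Size Rules.** A variation of the construction applies to more general methods. Let $\Delta_k:=\operatorname{conv}(e_0,\dots,e_k)$, where the $e_i$ are unit basis vectors.

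**Theorem 6.** *For every $\varepsilon>0$ and all sufficiently large $K$, there is a convex problem on $\Delta_{K+1}$ such that, for all $k\le K$ and all $x\in\Delta_k$,*

$$\partial_{k+1}f(x)=\dots=\partial_{K+1}f(x)\qquad\text{and}\qquad g(x)\ge(3-\varepsilon)C_f/K.$$

Consider a method that starts at $e_0$, stays in the convex hull of $e_0$ and the atoms found, and solves linear subproblems for linear combinations of the gradients seen. By the first property, its $k$-th atom can always be chosen among $e_0,\dots,e_k$. So it cannot achieve $\kappa<3$. The exact constant for this wider class lies in $[3,\kappa_{\rm opt}]$, and we leave it open. Theorems 5 and 6 are proved in Appendices D and E.

## A. Convergence with the Standard Step-Size

Write $\kappa:=\kappa_{\rm FW}$. The two sides of (4) are approximately $1.868$ and $1.830$ at $r=0.63$, and $1.851$ and $1.862$ at $r=0.64$. So the root exists. The function $\operatorname{artanh}(r)/r^2$ decreases for $r^2\le1/2$, because there $r/(1-r^2)<2\operatorname{artanh}r$. In particular $3.7<\kappa<4$.

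On $(0,1]$ define

$$p_0(r):=\begin{cases}2\operatorname{artanh}(r)/r^2,&r\le r_*,\\ \kappa,&r\ge r_*,\end{cases}\qquad\chi(r):=\frac{p_0(r)}r-\frac1{r^2},\qquad F(r):=\int_r^1\chi.$$

The function $p_0$ is continuous and non-increasing, and $rp_0(r)\ge2$. Hence $\chi$ is positive and non-increasing. Moreover,

$$F(r)=(1-r^2)\operatorname{artanh}(r)/r^2\qquad\text{for }r\le r_*.\tag{7}$$

Indeed, both sides have derivative $-\chi$, and they agree at $r_*$ by (4).

**Proof of Theorem 2.** Put

$$C:=C_f(1+\delta),\quad n:=K+2,\quad d_k:=f(x^{(k)})-f(x^{(K+1)}),\quad q_k:=\pi(k,K+1)=\frac{k(k+1)}{n(n-1)}.$$

By (3) and Lemma 1, for $0\le k\le K$,

$$d_{k+1}\le d_k-\gamma_kg_k+\gamma_k^2C/2,\qquad g_k\ge d_k/(1-q_k).\tag{8}$$

*First regime.* We combine these inequalities and use $1-q_k-\gamma_k=(1-\gamma_k)(1-q_{k+1})$. For $k<K$ this gives

$$\frac{(k+1)(k+2)\,d_{k+1}}{1-q_{k+1}}\le\frac{k(k+1)\,d_k}{1-q_k}+\frac{2C(k+1)}{(k+2)(1-q_{k+1})}.$$

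Summing, we obtain for $1\le m\le K$ that

$$d_m\le2CA_m,\qquad A_m:=\frac{1-q_m}{m(m+1)}\sum_{j=1}^m\frac{j}{(j+1)(1-q_j)}.$$

*Second regime.* Suppose that $g_k>\kappa C/n$ for all $1\le k\le K$. Summing the first inequality of (8) over $m\le k\le K$, and using $d_{K+1}=0$, gives

$$d_m>2CE_m,\qquad E_m:=\sum_{i=m+2}^n\Big(\frac{\kappa}{ni}-\frac1{i^2}\Big).$$

For a contradiction it suffices to find one $m$ with $E_m\ge A_m$.

*The case $n\le7$.* Take $m=1$, so that $A_1=1/4$. We need

$$\kappa\ge n\sum_{i=2}^ni^{-2}\Big/\sum_{i=3}^ni^{-1}.$$

For $n=3,\dots,7$ the right side is at most $3.25,\ 2.91,\ 2.96,\ 3.11,\ 3.28$ respectively.

*The case $n\ge8$.* Take $m:=\lfloor r_*n\rfloor-1\ge4$. Then $r:=(m+1)/n$ lies in $[1/2,r_*]$, and $z:=\operatorname{artanh}(r)/r\le1.19$. We have

$$r^2n^2A_m=1+(1-q_m)\sum_{j=1}^{m-1}\Big(1-\frac{m-j}{m(j+1)}\Big)\frac1{1-q_j}.$$

Since $q_j\le((j+1)/n)^2$,

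$$\sum_{j=1}^{m-1}\frac1{1-q_j}\le n\int_{2/n}^r\frac{dt}{1-t^2}\le n\operatorname{artanh}r-2.$$

The subtracted terms for $j=1,2,3$ total at least $\frac38+\frac16+\frac1{16}>0.6$. Also $1-q_m=1-r^2+r(1-r)/(n-1)$. Therefore

$$r^2n^2A_m\le1+(1-r^2)(n\operatorname{artanh}r-2.6)+r(1-r)\operatorname{artanh}r.$$

By (7), this reads

$$n^2A_m\le nF(r)-1.6/r^2+2.6+(1-r)z.$$

On the other hand, $(m+2)/n>r_*$ and $\chi$ is non-increasing, so

$$n^2E_m=\sum_{i=m+2}^n\chi(i/n)\ge nF(r)-\chi(r)+\chi(1)=nF(r)-\frac{2z-1}{r^2}+\kappa-1.$$

Subtracting the two estimates gives

$$n^2(E_m-A_m)\ge\frac{2.6-2z}{r^2}+\kappa-3.6-(1-r)z\ge\frac{0.22}{0.41}+0.1-0.595>0.\qquad\square$$

## B. Convergence with Line-Search and Full Correction

**Proof of Theorem 3.** Let $h_k:=f(x^{(k)})-\min_{\mathcal D}f$, so that $0\le h_k\le g_k$. For both algorithms, the right side of (3) bounds $f(x^{(k+1)})$ for every $\gamma\in[0,1]$. Put $b:=a-\delta\ge2$, and note that $b^2=2a$.

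We first show by induction that $h_{k+1}\le aC_f/(k+2)$ for all $k\ge0$. If $k+2\le2b$, this follows from (3) with $\gamma=1$. Otherwise take $\gamma=b/(k+1)\le1$. The induction hypothesis gives

$$h_{k+1}\le(1-\gamma)\frac{aC_f}{k+1}+\frac{\gamma\delta C_f}{k+1}+\frac{\gamma^2C_f}2=\frac{aC_f\,k}{(k+1)^2}\le\frac{aC_f}{k+2}.$$

Now let $\kappa:=\kappa_{\rm LS}(\delta)$, $\tau:=\kappa/(K+1)\le1$ and $t_k:=\tau(k+1)$. Let $m$ be the first index with $t_m\ge a$. Then $1\le m\le K$, $t_m<a+\tau$ and $h_m\le\tau C_f$.

Suppose that $g_k>\tau C_f$ for all $m\le k\le K$. Taking $\gamma=\tau(1-\delta/t_{k+1})$ in (3) gives

$$h_k-h_{k+1}>\frac{C_f\gamma^2}2\ge\frac{\tau C_f}2\int_{t_k}^{t_{k+1}}(1-\delta/t)^2dt.$$

These intervals cover $[a+\tau,\kappa+\tau]$, and the integrand is non-decreasing for $t\ge a$. By (5), the total decrease exceeds $\tau C_f$. Hence $h_{K+1}<0$, a contradiction. □

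## C. The Anchored Step-Size Rule

**The Functions $\Theta$ and $\mu$.** The region $0\le Y\le\tanh(\rho/2)$ is forward invariant for (6), since $Y'=1$ on its lower boundary and $Y'=0$ on its upper boundary. The solutions starting at $(\rho_0,0)$ increase, as $\rho_0\downarrow0$, to a solution on $(0,\infty)$. The same boundary values of $Y'$ keep this solution strictly inside the region, where it is increasing. It is unique because $Y(0+)=0$ and $Y'$ is a decreasing function of $Y$.

Differentiating the definitions gives

$$\frac{d\ln\mu}{d\rho}=\frac{-1}{1+Y},\qquad\frac{d\ln\Theta}{d\rho}=\frac Y{1+Y},\qquad\frac{d\ln R}{d\rho}=\frac{2Y}{(e^\rho-1)(1-Y^2)}.$$

Thus $\mu\downarrow0$, $\Theta\uparrow\infty$, and $R$ is increasing. Using $\mu R=1-Y$, we get

$$\frac{d\Theta}{dR}=\frac{\Theta(\Theta-\mu)}2,\qquad\int_0^R\big(\Theta(t)-\mu(R)\big)dt=\ln\frac{\Theta(R)}{\mu(R)}.\tag{9}$$

To verify the second identity, note that its left side vanishes at $\rho=0$ and has $\rho$-derivative $\frac{2Y}{1+Y}+\frac{1-Y}{1+Y}=1$. Both identities also hold for $R\le1$. Finally, $d(1/\Theta)/dR=-(1-e^{-\rho})/2$, so $R$ is bounded and $\kappa_{\rm opt}<\infty$.

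**Lemma 7.** *For $0\le R<\kappa_{\rm opt}$ and every bounded measurable $\zeta\ge0$,*

$$\int_0^R\big(\zeta\Theta-\zeta^2/2\big)\le\Theta(R)\Big(1-e^{-\int_0^R\zeta}\Big).$$

*Equality holds for $\zeta=\Theta-\mu(R)$.*

*Proof.* For $0<u\le\Theta(R)$ let

$$H(R,u):=\frac12\int_0^R(\Theta-u)_+^2-\Theta(R)+u+u\ln\frac{\Theta(R)}u.$$

By (9), we have $\partial_RH=\frac12(\Theta(R)-u)(\mu(R)-u)$, and $\partial_uH=0$ at $u=\mu(R)$. Hence $H(R,\mu(R))=H(1,1)=0$ for all $R$.

For fixed $u<1$, the function $H(\cdot,u)$ is largest where $\mu(R)=u$, and there it is zero. For fixed $u\ge1$, it is zero at the first $R$ with $\Theta(R)=u$, and non-increasing afterwards. So $H\le0$ everywhere.

Now put $u:=\Theta(R)\exp(-\int_0^R\zeta)$. Integrating $\zeta\Theta-\zeta^2/2\le u\zeta+(\Theta-u)_+^2/2$ bounds the left side of the claim by $\Theta(R)-u+H(R,u)$. This proves the inequality. If $\zeta=\Theta-\mu(R)$, then $u=\mu(R)$ by (9), and every step is an equality. □

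**Proof of Theorem 4.** Theorem 2 gives $k_0\le\lceil\xi K\rceil$. Since $\tau\ge1/K$, the index $k_0$ is an anchor. The steps of the second stage lie in $[0,4\tau/\xi]$, which is contained in $[0,1]$ for large $K$.

Let $j$ be the last anchor, $l:=k_0+L$ and $G:=(1+\xi)C\tau$. If $\Theta(R_j)\le1+\xi$, then $g_j\le(1+\xi)G$, which proves the claim.

Otherwise $R_j>1$, and $\zeta:=\Theta-\mu(R_j)$ is bounded below by a positive constant depending only on $\xi$. By (3) and Lemma 1,

$$\sum_{k=j}^{l-1}\big(\gamma_kg_k-\gamma_k^2C/2\big)\le(1-\pi(j,l))\,G\,\Theta(R_j).$$

Here $\gamma_k=\tau\zeta(R_k)$, $g_j\ge0$, and $g_k>G\Theta(R_k)$ for $j<k<l$. Divide by $G$ and replace the Riemann sums by integrals, to get

$$\int_0^{R_j}\Big(\zeta\Theta-\frac{\zeta^2}{2(1+\xi)}\Big)\le\Theta(R_j)\Big(1-e^{-\int_0^{R_j}\zeta}\Big)+o(1).$$

The error is bounded in terms of $\xi$ and $K$ alone, because $\Theta$ is uniformly continuous on $[0,\bar R]$. The equality case of Lemma 7 now gives $\frac{\xi}{2(1+\xi)}\int_0^{R_j}\zeta^2\le o(1)$, which is false for large $K$. □

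## D. A Family of Hard Problems

The construction takes a continuous profile $p:[0,1]\to(0,\infty)$, and aims at a gap of about $p(k/K)/K$ in step $k$. We divide the steps into blocks, build one convex model for each block, and take a smoothed maximum of the models.

**The Models.** Fix $\delta\ge0$, a number of blocks $B$, and step-sizes $\gamma_0,\dots,\gamma_K$. The domain is $\Delta_{K+2}$. The intended run is (1) with $x^{(0)}=e_0$ and $s^{(k)}=e_{k+1}$. It never uses coordinate $K+2$, which we call *spare*.

For $v\ge0$ and $t\in\mathbb R$ let

$$P(v,t):=\tfrac12\big(v^2-(v-t)_+^2\big),\qquad\phi_v(t):=vt-P(v,t).$$

The function $P(v,\cdot)$ is concave and non-decreasing. For $t\ge0$,

$$P(v,t)=\max_{0\le\gamma\le t}(\gamma v-\gamma^2/2)\in[0,v^2/2].$$

The Huber function $\phi_v$ has derivative $\min(t,v)$.

Let $\Lambda:=(\max p)/K$, $w:=K^{-3/2}$ and $k_b:=\lfloor b(K+1)/B\rfloor$. We take $K$ so large that $K\ge B$, $\Lambda\le1$ and $\Lambda^2\le w$. For $0\le b<B$ and $k\in J_b:=\{k_b,\dots,k_{b+1}-1\}$, define

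$$u_b:=\frac{p(b/B)}K,\qquad v_k:=\Big(u_b-\frac\delta{k+2}\Big)_+,$$

$$c_0:=0,\qquad c_{b+1}:=c_b-\sum_{k\in J_b}P(v_k,\gamma_k)-2w.$$

The model of block $b$ is the convex function

$$M_b(x):=c_b-\sum_{k\in J_b}P(v_k,x_{k+1})-u_b\sum_{i>k_{b+1}}x_i.$$

On the simplex, all its partial derivatives lie in $[-u_b,0]$.

**The Objective.** For $z\in\mathbb R^B$ let

$$\sigma(z):=\max_{\lambda\ge0,\ \sum_b\lambda_b=1}\Big(\langle\lambda,z\rangle+\frac w2(1-\|\lambda\|_2^2)\Big).$$

This function is convex and non-decreasing. Its gradient is the maximizer $\lambda$, which is the projection of $z/w$ onto the unit simplex and is therefore $1/w$-Lipschitz.

Call $b$ *active* if $\lambda_b>0$. The projection has the form $\lambda_b=(z_b/w-\theta)_+\le1$, so an active index satisfies $z_b>\max z-w$. Also $\sigma(z)\ge\max z$, with equality if only one index is active. Deleting inactive indices changes neither $\sigma$ nor the other weights.

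Our objective is the convex, continuously differentiable function

$$f(x):=\sigma\big(M_0(x),\dots,M_{B-1}(x)\big)+\phi_\Lambda(x_{K+2}).$$

**Lemma 8.** *The objective has the following properties.*

*(i) $1\le C_f\le\bar C:=1+2\Lambda+B\Lambda^2/w$. For fixed $B$, we have $\bar C\to1$ as $K\to\infty$.*

*(ii) For $k\in J_b$, no index $b'>b$ is active on the segment $[x^{(k)},e_{k+1}]$.*

*(iii) The atom $e_{k+1}$ is admissible at $x^{(k)}$.*

*(iv) If $x_{K+2}=0$, then $g(x)\ge\sum_b\lambda_b\big(u_b-c_b+M_b(x)\big)$.*

*Proof.* (i) Fix $x,s$ in the simplex, and let $y:=x+t(s-x)$ and $\psi(t):=f(y)$. Along this segment, each model has derivative at most $\Lambda$ in absolute value. The derivative $\psi'$ is Lipschitz, and for almost every $t\in(0,1)$,

$$\psi''(t)\le\sum_{i:\,y_i\le\Lambda}(s_i-x_i)^2+\frac{B\Lambda^2}w\le1+\frac\Lambda{1-t}+\frac{B\Lambda^2}w.$$

The second step uses $(s_i-x_i)^2\le s_i^2+x_i^2$, and that $y_i\le\Lambda$ implies $x_i\le\Lambda/(1-t)$. Since $(\gamma-t)/(1-t)\le\gamma$, we obtain

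$$\frac2{\gamma^2}\int_0^\gamma(\gamma-t)\psi''(t)\,dt\le\bar C.$$

For the lower bound, take $x=e_0$, $s=e_{K+2}$ and $\gamma=\Lambda$. The Huber term alone contributes $1$.

(ii) A point $y$ of the segment has $y_{i+1}\le\gamma_i$ for $i<k$. Hence

$$M_b(y)\ge c_{b+1}+2w-\Lambda^2/2\ge c_{b+1}+w.$$

For $b'>b$ we have $M_{b'}(y)=c_{b'}\le c_{b+1}$.

(iii) Let $k\in J_b$. Every $b'\le b$ satisfies $\partial_{k+1}M_{b'}(x^{(k)})\le-u_{b'}+\delta/(k+2)$, while all partial derivatives of $M_{b'}$ are at least $-u_{b'}$. Average with the weights $\lambda$, and use (ii) and $C_f\ge1$.

(iv) Testing the gap with $s=e_{K+2}$ gives $g(x)\ge\sum_b\lambda_b(\langle\nabla M_b(x),x\rangle+u_b)$. By convexity, $\langle\nabla M_b(x),x\rangle\ge M_b(x)-M_b(0)=M_b(x)-c_b$. □

From now on, $\omega$ denotes any quantity with $\lim_{B\to\infty}\limsup_{K\to\infty}|\omega|=0$, uniformly in all indices and step-sizes. The next lemma is an approximate converse of Lemma 1. It uses the rescaled progress prescribed by the profile,

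$$D(j,l):=K\sum_{k=j}^{l-1}P\bigg(\Big(\frac{p(k/K)}K-\frac\delta{k+2}\Big)_+,\ \gamma_k\bigg).$$

**Lemma 9.** *Suppose that for some fixed $\eta>0$, uniformly in $0\le j\le l\le K$,*

$$D(j,l)+\eta D(j,l)^2\le(1-\pi(j,l))\,p(j/K)+o(1).\tag{10}$$

*Then $Kg_l\ge\min p-\omega$ for all $l\le K$.*

*Proof.* Let $l\in J_b$, and let $b'\le b$ be active at $x^{(l)}$. Put

$$Z:=K\big(c_{b'}-M_{b'}(x^{(l)})\big),\qquad j:=\min(k_{b'+1},l).$$

By Lemma 8(iv), it suffices to show $Z\le\omega$.

We have $M_{b'}(x^{(l)})>M_b(x^{(l)})-w$ and $x^{(l)}_{k+1}\le\gamma_k$. Therefore

$$Z\le K\sum_{k=k_{b'}}^{l-1}P(v_k,\gamma_k)+2BKw\le D(j,l)+\omega.$$

For the last inequality, the steps before $j$ lie in one block and contribute $O(1/B)$. In the remaining steps, we use that $p$ is uniformly continuous and that $P$ is $\Lambda$-Lipschitz in $v\in[0,\Lambda]$.

The mass of $x^{(l)}$ on the coordinates $i>k_{b'+1}$ is $1-\pi(j,l)$. So the definition of $M_{b'}$ gives

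$$Z\ge Ku_{b'}(1-\pi(j,l))\ge(1-\pi(j,l))\,p(j/K)-\omega.$$

Together with (10), the two estimates imply $\eta D(j,l)^2\le\omega$. Hence $D(j,l)\le\omega$, and so $Z\le\omega$. □

## E. Optimality of the Constants

In each proof we first fix the profile, then take $B$ large, and finally take $K$ large.

**Proof of Theorem 5(a).** We use $\kappa,p_0,\chi,F$ from Appendix A.

*A strict inequality for the limiting profile.* The function $\ell:=2F-p_0$ equals $-2\operatorname{artanh}r$ for $r\le r_*$. With $\ell(0):=0$, it is continuous and strictly decreasing on $[0,1]$. Since $(2r^2F)'=2+2r\ell$, we have for $0<u\le v\le1$

$$S(u,v):=\int_u^v\big(2-2r(\ell(u)-\ell(r))\big)dr=(v^2-u^2)p_0(u)-2v^2\big(F(u)-F(v)\big).$$

By (7), $S(u,1)=0$ for $u\le r_*$, and by continuity of the integral also for $u=0$. On $[r_*,1]$, the function $S(u,1)$ vanishes at both ends. Its derivative is $2(\kappa u(1-u^2)-1)/u^2$, whose numerator is decreasing. Hence $S(u,1)\ge0$ on $[0,1]$.

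The integrand of $S$ is strictly decreasing in $r$, so its mean over $[u,v]$ is positive whenever $v<1$. Fix $T\in(0,1)$. The mean is continuous on the compact set $0\le u\le v\le T$, with value $2$ on the diagonal. Thus there is $c>0$ such that

$$2F(u)-2F(v)\le(1-u^2/v^2)\,p_0(u)-2c(v-u)\qquad(0<u\le v\le T).\tag{11}$$

*A bounded profile.* For small $\nu>0$, let $\alpha:=T-\nu$ and

$$p(r):=(1+\delta)\,\alpha\,p_0(\alpha r+\nu),\qquad z_k:=\alpha k/K,\qquad t_k:=z_k+\nu.$$

Take $\gamma_k=2/(k+2)$. For $\gamma\le\gamma_k$ we have $\gamma\delta/(k+2)\ge\delta\gamma^2/2$. Substituting $\gamma=\alpha y/K$, we see that step $k$ contributes to $D$ at most

$$\frac{(1+\delta)\alpha^2}K\max_{0\le y\le2/z_k}\big(yp_0(t_k)-y^2/2\big),$$

where $2/0:=\infty$.

At $y=2/t_k$, this concave quadratic has value $2\chi(t_k)$ and slope $p_0(t_k)-2/t_k\in[0,2t_k]$. The upper bound on the slope follows from $\operatorname{artanh}t-t\le t^3$ for $t\le r_*$, and from $\kappa<4$ for $t\ge r_*$. So the maximum is at most

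$$2\chi(t_k)+\min\big(2t_k^2,\ 4\nu/z_k\big).$$

The last term tends to zero uniformly as $\nu\to0$, as one sees by splitting at $z_k=\sqrt\nu$. Choose $\nu$ so that it is at most $c$. Summing over $k$ and applying (11) gives

$$D(j,l)\le(1-t_j^2/t_l^2)\,p(j/K)-(1+\delta)\alpha c\,(t_l-t_j)+o(1).$$

Once $\nu K\ge1$, we have $\pi(j,l)\le(j+1)^2/(l+1)^2\le t_j^2/t_l^2$. Moreover, $D(j,l)\le(\max p)^2(l-j)/(2K)$, so $D(j,l)^2$ is at most a constant times $t_l-t_j$. Hence (10) holds for some $\eta>0$.

Lemmas 8 and 9 now give a run of Algorithm 2 with $Kg_k/C_f\ge(1+\delta)\alpha\kappa-\omega$. Since $\alpha$ can be arbitrarily close to $1$, the claim follows. □

For $\delta=0$, adding $\epsilon\|x\|_2^2+\epsilon^2\sum_iix_i$ to $f$, with $\epsilon>0$ small enough, makes $e_{k+1}$ the unique linear minimizer in each step. The lower bound for Algorithm 1 therefore does not depend on tie-breaking.

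**Proof of Theorem 5(b).** Let $\kappa:=\kappa_{\rm LS}(\delta)$ and

$$p_1(t):=\max(1,a/t),\qquad Q(t):=\frac12\int_t^\kappa\big(p_1(u)-\delta/u\big)^2du.$$

By (5) and $(a-\delta)^2=2a$, we have $Q\le p_1$, with equality on $(0,a]$. For small $\nu>0$, put $\alpha:=\kappa-2\nu$ and $p(r):=\alpha p_1(\alpha r+\nu)$. A change of variables gives, for all $r\in[0,1]$,

$$\frac12\int_r^1\big(p(t)-\delta/t\big)_+^2dt\le\alpha\big(Q(\alpha r+\nu)-Q(\kappa-\nu)\big)\le p(r)-c,\tag{12}$$

where $c:=\alpha Q(\kappa-\nu)>0$.

For $k\in J_b$, choose $\gamma_k:=1/(k-k_b+1)$. Then $x^{(k+1)}$ is uniform on the coordinates $k_b+1,\dots,k+1$. For $B>2\max p$ and large $K$, its non-zero entries are at least $\Lambda$. Therefore $x^{(k+1)}$ minimizes $M_b$ over $\Delta_{k+1}$, with value at least $c_{b+1}+2w$.

We claim that only $b$ is active at $x^{(k+1)}$. Later models have value at most $c_{b+1}$ there. An earlier model $b'$ has value $c_{b'}-u_{b'}$. This is also at most $c_{b+1}$, because (12) gives

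$$c_{b'}-c_{b+1}\le\sum_{i=k_{b'}}^Kv_i^2/2+2Bw\le u_{b'}-(c-\omega)/K.$$

It follows that, for all $y\in\Delta_{k+1}$,

$$f(x^{(k+1)})=M_b(x^{(k+1)})\le M_b(y)\le f(y).$$

So each step is both an exact line-search step and a fully corrective step. The atoms are admissible by Lemma 8(iii). Finally, Lemma 8(iv) gives

$$Kg_{k+1}\ge Ku_b-K|J_b|\Lambda^2/2\ge\alpha-\omega.$$

Since $C_f\to1$ and $\nu$ is arbitrarily small, the claim follows. □

**Proof of Theorem 5(c).** Take $\delta=0$, $R_0\in(1,\kappa_{\rm opt})$, $\alpha\in(0,1)$ and

$$p(r):=\alpha R_0\,\Theta(R_0(1-r)).$$

We first check (10) for arbitrary step-sizes. Fix $j\le l$. For $j\le k<l$, let $y(r):=\min(K\gamma_k,p(k/K))$ on $[k/K,(k+1)/K)$, and let $y:=0$ elsewhere on $[0,1]$. Then, uniformly in the step-sizes,

$$D(j,l)=\int(yp-y^2/2)+o(1),\qquad\pi(j,l)\le e^{-\int y},\qquad D(j,l)^2\le(\max p)^2\int y^2.$$

Apply Lemma 7 with $R=R_0(1-j/K)$ and $\zeta(R_0(1-r))=y(r)/R_0$. This gives

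$$\int(yp-\alpha y^2/2)\le p(j/K)\big(1-e^{-\int y}\big).$$

Hence (10) holds with $\eta=(1-\alpha)/(2(\max p)^2)$.

It remains to make the step-sizes agree with the given rule. Give the rule the bound $C:=\bar C$, which does not depend on the step-sizes. The models $M_0,\dots,M_b$ depend only on the steps before block $b$. We can therefore define the steps of block $b$ by running the rule on the objective built from these models alone.

By Lemma 8(ii), adding the later models changes no value or gradient that the rule has seen. So the resulting sequence is a run of the rule on $f$. Lemma 9 gives $Kg_k\ge\alpha R_0-\omega$, and $\alpha R_0$ can be arbitrarily close to $\kappa_{\rm opt}$. □

**Proof of Theorem 6.** Let $K_1:=\lfloor2K/3\rfloor$ and $L:=K-K_1$. Use the construction of Appendix D with horizon $K_1$, $\delta=0$, all $\gamma_k=1$, and $p(r):=2/(r+\nu)$ for a small $\nu\in(0,1/2]$. Replace the single spare coordinate by the $L$ coordinates $I:=\{K_1+2,\dots,K+1\}$. Replace its Huber term by the convex function

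$$V(x):=\min_{\theta\in\mathbb R}\sum_{i\in I}\phi_{1/L}(x_i-\theta).$$

Let $m:=\sum_{i\in I}x_i$. The minimizer $\theta=\theta(x)$ solves $\sum_{i\in I}\min(x_i-\theta,1/L)=0$, and so lies in $[0,m/L]$.

*Curvature.* The function $y\mapsto\sum_{i\in I}\phi_{1/L}(y_i-\theta(x))$ majorizes $V$ and touches it at $x$. Hence $V$ is differentiable, with $\partial_iV(x)=\min(x_i-\theta,1/L)$ for $i\in I$. Each term of the majorant has second derivative at most $1$, and is linear for $y_i\ge2/L$. Since $2/L\le\Lambda$, the proof of Lemma 8(i) applies with the majorant in place of the Huber term. It gives $C_f\le\bar C$.

*Partial derivatives.* Let $x\in\Delta_k$. If $k\in J_b$, then $\nabla V(x)=0$ and $M_b(x)\ge c_{b+1}+2w$. So only indices $b'\le b$ are active, and these have $\partial_iM_{b'}(x)=-u_{b'}$ for all $i>k$. If $k>K_1$, the derivatives for $i>k$ agree by symmetry in $I$.

*The gap.* We test $g(x)$ with $s=e_{K+1}$, and bound the contributions of the two terms of $f$ separately.

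Since $p'=-p^2/2$, the numbers $c_b-u_b$ agree with each other up to $\omega/K$. As in Lemma 8(iv), the smoothed maximum therefore contributes at least

$$M_{B-1}(x)-w-(c_{B-1}-u_{B-1})-\omega/K\ \ge\ (1-m)\,u_{B-1}-\omega/K.$$

For the second term put $z_i:=\min(x_i,\theta+1/L)$, so that $\sum_{i\in I}z_i=L\theta$. Since $x_{K+1}=0$, the contribution of $V$ is

$$\sum_{i\in I}x_i(z_i-\theta)+\theta=\sum_{i\in I}(z_i-\theta)^2+\frac{m-L\theta}L+\theta\ \ge\ \frac mL.$$

Finally, $u_{B-1}\ge3/((1+\nu)K)$ and $1/L\ge3/(K+3)$. Adding the two contributions gives $Kg(x)\ge3/(1+\nu)-\omega$, which proves the theorem. □
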